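# A Short Proof of the Completely Positive Representation of Bounded Linear Programs with Uncertain Objective and Right-Hand Side

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main theorem of Kong, Li, Liu, Teo and Yan (2018). The theorem concerns a linear program whose random right-hand side is nonnegative with given first and second moments, and whose objective coefficients are affine in that right-hand side. Under a boundedness condition, the largest expected optimal value, over the distributions that keep the program feasible, equals the value of a completely positive program. Our proof closes a cycle of three inequalities through one compact convex set. It uses no measurable selection of optimal solutions, no equality case of the Cauchy–Schwarz inequality, and no property of the completely positive cone beyond its definition. It works under a weaker boundedness condition than the original and shows that both optima are attained when finite.

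*Key words:* Distributionally Robust Optimization; Completely Positive Program; Moment Problem; Appointment Scheduling

## 1. Introduction

Picture a clinic manager who has drawn up tomorrow's appointments. Her records give the means and covariances of patient attendance, but not its distribution. She asks how large the expected cost of waiting, idle time and overtime could be, and an analyst answers by optimizing over matrices. To trust the answer, she needs to know that no admissible distribution costs more, and that some admissible distribution costs that much.

Theorem 1 of Kong et al. (2018) gives both guarantees for a class of bounded linear programs (LPs) with uncertain objective and right-hand side. It builds on the completely positive reformulation of quadratic programs by Burer (2009), which Natarajan et al. (2011) carried over to moment bounds under objective uncertainty. Hanasusanto and Kuhn (2018) obtained a related result for Wasserstein ambiguity sets, and Unluturk et al. (2026) did so for maxima of random quadratics.

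These proofs of distributional bounds share a plan. In one direction, they choose an optimal solution as a measurable function of the random data, and use the complete positivity of the resulting moment matrix. In the other, they split a feasible matrix into rank-one terms and turn the terms into scenarios.

This paper simplifies both directions. First, we average the optimal *value* and never the optimal *solution*. Solutions are then needed in only finitely many scenarios, where measurability is not an issue and complete positivity holds by definition. Second, we handle the random and deterministic constraints with a single identity. Table 1 compares the two proofs. The only result of convex analysis that we quote is that the convex hull of a compact subset of a Euclidean space is compact (Rockafellar 1970, Theorem 17.2).

**Table 1. Ingredients of the Two Proofs**

| Task | Kong et al. (2018) | This paper |
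|---|---|---|
| Averaging over a distribution | Moments of an optimizer, which must be measurable (Lemma 1) | Mean of the optimal value |
| Complete positivity | Asserted for a general expectation | Needed only for a finite sum |
| Random constraints | Sum of squares (Lemma 2) | Identity (8) |
| Deterministic constraints | Equality in Cauchy–Schwarz, row by row (Lemma 3) | The same identity |
| Existence of an optimal matrix | Taken for granted | By-product of the cycle |

Two lines of earlier work supply our tools. Reading a moment bound off the convex hull of a graph is the classical method of Richter (1957), Rogosinski (1958) and Kemperman (1968). The nearest-point argument that we use for it is standard. Merging lifted linear equations into one squared residual appears in Arima et al. (2012) and Lieder (2015), and Kim et al. (2019) explain it through faces of the cone. Kong et al. use this device for their random constraints, and we keep their rescaling of rank-one terms into scenarios, which goes back to Burer (2009). Our contribution is to arrange these tools so that the other steps become unnecessary.

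Section 2 states the theorem and explains the argument, Section 3 applies it to appointment scheduling, and Section 4 concludes. The proof is in Appendix A.

## 2. An Approach through One Convex Hull

### 2.1. Linear Programs with Uncertain Objective and Right-Hand Side

Fix $A\in\mathbb R^{m_1\times n}$, $H\in\mathbb R^{m_2\times n}$, $\mathbf d\in\mathbb R^{m_2}$, $K\in\mathbb R^{m_1\times n}$ and $\mathbf l\in\mathbb R^n$. For $\mathbf b\in\mathbb R^{m_1}_+$, put $\mathbf c(\mathbf b)=K^\top\mathbf b+\mathbf l$ and

$$
Z_P(\mathbf b)=\max\{\mathbf c(\mathbf b)^\top\mathbf x:\ A\mathbf x=\mathbf b,\ H\mathbf x=\mathbf d,\ \mathbf x\ge\mathbf 0\}. \tag{1}
$$

Write $\tilde{\mathbf b}\sim(\boldsymbol\mu,\Sigma)^+$ if $\tilde{\mathbf b}$ is a nonnegative random vector with $E[\tilde{\mathbf b}]=\boldsymbol\mu$ and $E[\tilde{\mathbf b}\tilde{\mathbf b}^\top]=\Sigma$. The distributionally robust problem is

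$$
(P):\qquad Z_P=\sup_{\tilde{\mathbf b}\sim(\boldsymbol\mu,\Sigma)^+}E[Z_P(\tilde{\mathbf b})].
$$

As usual, an infeasible maximization problem has value $-\infty$. Thus only distributions under which (1) is almost surely feasible contribute to $(P)$.

Our one assumption is the boundedness condition

$$
\mathbf x\ge\mathbf 0,\quad A\mathbf x\ge\mathbf 0,\quad H\mathbf x=\mathbf 0\quad\Longrightarrow\quad\mathbf x=\mathbf 0. \tag{B}
$$

Kong et al. assume that the feasible region is bounded, and that $\mathbf x\ge\mathbf 0$ and $H\mathbf x=\mathbf 0$ alone force $\mathbf x=\mathbf 0$. Their assumptions therefore imply (B).

Under (B), the closed set

$$
F=\{(\mathbf b,\mathbf x)\ge\mathbf 0:\ A\mathbf x=\mathbf b,\ H\mathbf x=\mathbf d\}
$$

is compact. Otherwise it would contain points with $\|\mathbf x_j\|\to\infty$, and a limit point of $\mathbf x_j/\|\mathbf x_j\|$ would violate (B). So (1) attains its maximum whenever it is feasible, and $Z_P(\cdot)$ is bounded above. Each set $\{\mathbf b\ge\mathbf 0:Z_P(\mathbf b)\ge t\}$, $t\in\mathbb R$, is the projection of a compact set and hence closed. The expectation in $(P)$ is therefore well defined.

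### 2.2. Completely Positive Representation

A matrix $M$ is *completely positive*, written $M\ge_{cp}0$, if it is a finite sum of matrices $\mathbf v\mathbf v^\top$ with $\mathbf v\ge\mathbf 0$. Let $U\bullet V=\operatorname{tr}(U^\top V)$. The program of Kong et al. has variables $\mathbf p\in\mathbb R^n$, $Y\in\mathbb R^{n\times m_1}$ and $X\in\mathbb R^{n\times n}$:

$$
(C):\qquad Z_C=\sup\ K\bullet Y^\top+\mathbf l^\top\mathbf p
$$

subject to

$$
M:=\begin{pmatrix}1&\boldsymbol\mu^\top&\mathbf p^\top\\ \boldsymbol\mu&\Sigma&Y^\top\\ \mathbf p&Y&X\end{pmatrix}\ge_{cp}0, \tag{2}
$$

$$
(A^\top A)\bullet X=A^\top\bullet Y=I\bullet\Sigma, \tag{3}
$$

$$
H\mathbf p=\mathbf d,\qquad \operatorname{diag}(HXH^\top)=\operatorname{diag}(\mathbf d\mathbf d^\top). \tag{4}
$$

**THEOREM 1.** *Under (B), $Z_C=Z_P$. If this value is finite, then $(C)$ has an optimal solution and $(P)$ has an optimal distribution with finite support.*

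The proof compares both problems with the compact convex set

$$
D=\operatorname{conv}\big\{\big(\mathbf b,\ \mathbf b\mathbf b^\top,\ \mathbf c(\mathbf b)^\top\mathbf x\big):\ (\mathbf b,\mathbf x)\in F\big\}. \tag{5}
$$

Let $t^*$ be the largest $t$ with $(\boldsymbol\mu,\Sigma,t)\in D$, or $-\infty$ if there is none. We show that

$$
Z_P\le t^*\le Z_C\le Z_P.
$$

Each inequality rests on one observation:

- The mean of a random point of $D$ lies in $D$.
- A finite mixture of points of $F$ with the given moments yields a feasible solution of $(C)$.
- Every feasible solution of $(C)$ comes from such a mixture, because (3) and (4) make a sum of squared residuals vanish.

## 3. The Scheduling Model

Consider $m$ patients with unit service times in a session of $N$ slots. Let $s_0,\dots,s_m$ be the scheduled time allowances and $b_i$ the attendance of patient $i$. Let $w_i>0$ be the waiting cost rates, and $c_I,c_O\ge0$ the idle and overtime cost rates. Kong et al. (2018, Section 4) model the cost as $c_I(N-\sum_i b_i)$ plus the value of

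$$
\begin{aligned}
\max_{\mathbf y,\mathbf z\ge\mathbf 0}\quad&\sum_{i=1}^m(b_i-s_i)y_i-s_0y_0\\
\text{s.t.}\quad&(z_i-y_i+y_{i-1})/w_i=b_i,\qquad i=1,\dots,m,\\
&z_0-y_0=1,\qquad z_{m+1}+y_m=c_O+c_I.
\end{aligned}\tag{6}
$$

They also impose $\sum_i b_i\le m$, which every 0–1 attendance vector satisfies, and accommodate it with a further decomposition argument (their Appendix C).

With condition (B), the model is a direct instance of Theorem 1. Add a slack $\sigma\ge0$ and put $\mathbf x=(\mathbf y,\mathbf z,\sigma)$. Let $A\mathbf x=\mathbf b$ be the first $m$ constraints of (6). Let $H\mathbf x=\mathbf d$ consist of the other two and the equation $\mathbf 1^\top A\mathbf x+\sigma=m$. Appendix B verifies (B) for these data.

It follows that $Z_C+c_I(N-\mathbf 1^\top\boldsymbol\mu)$ is the worst-case expected cost over all distributions on $\{\mathbf b\ge\mathbf 0:\mathbf 1^\top\mathbf b\le m\}$ with moments $(\boldsymbol\mu,\Sigma)$. As in the original model, these distributions are not restricted to 0–1 vectors.

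## 4. Conclusion

Under (B), the moment problem and the completely positive program both find the highest point of $D$ above $(\boldsymbol\mu,\Sigma)$. A nearest-point inequality and a sum of squares suffice to show this. Condition (B) cannot simply be deleted. Take the single constraint $x=b$, a zero objective, $\mu=0$ and $\Sigma=1$. Then $(p,Y,X)=(0,1,1)$ is feasible for $(C)$, although no nonnegative random variable has these moments.

## Appendix A: Proof of Theorem 1

*Proof:* We regard the triples in (5) as vectors in a Euclidean space.

**Step 1: $Z_P\le t^*$.** Let $\tilde{\mathbf b}\sim(\boldsymbol\mu,\Sigma)^+$ with $E[Z_P(\tilde{\mathbf b})]>-\infty$. Then (1) almost surely has an optimal solution, so $\xi=(\tilde{\mathbf b},\tilde{\mathbf b}\tilde{\mathbf b}^\top,Z_P(\tilde{\mathbf b}))$ lies in $D$ almost surely. Let $\eta$ be a point of $D$ nearest to $E[\xi]$. Whenever $\xi\in D$,

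$$
\langle E[\xi]-\eta,\ \xi-\eta\rangle\le0,
$$

since otherwise a small move from $\eta$ toward $\xi$ would stay in $D$ and come closer to $E[\xi]$. Taking expectations gives $\|E[\xi]-\eta\|^2\le0$. Hence $E[\xi]=(\boldsymbol\mu,\Sigma,E[Z_P(\tilde{\mathbf b})])$ lies in $D$, and $E[Z_P(\tilde{\mathbf b})]\le t^*$.

**Step 2: $t^*\le Z_C$.** Suppose $t^*>-\infty$. Write $(\boldsymbol\mu,\Sigma,t^*)$ as a convex combination, with weights $\lambda_k$, of the triples of finitely many points $(\mathbf b_k,\mathbf x_k)\in F$. The matrix

$$
M=\sum_k\lambda_k\begin{pmatrix}1\\ \mathbf b_k\\ \mathbf x_k\end{pmatrix}\begin{pmatrix}1\\ \mathbf b_k\\ \mathbf x_k\end{pmatrix}^{\!\top} \tag{7}
$$

is completely positive and has the form (2), which defines $(\mathbf p,Y,X)$. Since $A\mathbf x_k=\mathbf b_k$, all three terms of (3) equal $\sum_k\lambda_k\|\mathbf b_k\|^2$. Since $H\mathbf x_k=\mathbf d$, we have $H\mathbf p=\mathbf d$ and $HXH^\top=\mathbf d\mathbf d^\top$, so (4) holds. The objective value is $\sum_k\lambda_k\mathbf c(\mathbf b_k)^\top\mathbf x_k=t^*$.

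**Step 3: $Z_C\le Z_P$.** Take any feasible solution of $(C)$. Write $M=\sum_k\mathbf v_k\mathbf v_k^\top$ with nonzero vectors $\mathbf v_k=(\alpha_k,\boldsymbol\beta_k,\boldsymbol\gamma_k)\ge\mathbf 0$, partitioned as in (2). Expanding the squares and using (3) and (4),

$$
\begin{aligned}
&\sum_k\Big(\|A\boldsymbol\gamma_k-\boldsymbol\beta_k\|^2+\|H\boldsymbol\gamma_k-\alpha_k\mathbf d\|^2\Big)\\
&\quad=\big[(A^\top A)\bullet X-2A^\top\bullet Y+I\bullet\Sigma\big]+\big[\operatorname{tr}(HXH^\top)-2\mathbf d^\top H\mathbf p+\|\mathbf d\|^2\big]=0.
\end{aligned}\tag{8}
$$

So $A\boldsymbol\gamma_k=\boldsymbol\beta_k\ge\mathbf 0$ and $H\boldsymbol\gamma_k=\alpha_k\mathbf d$ for every $k$. Each $\alpha_k$ is positive, for otherwise (B) would give $\mathbf v_k=\mathbf 0$. Thus (7) holds with $\lambda_k=\alpha_k^2$ and $(\mathbf b_k,\mathbf x_k)=(\boldsymbol\beta_k,\boldsymbol\gamma_k)/\alpha_k\in F$.

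Comparing (7) with (2) shows that the $\lambda_k$ sum to one, and that drawing $k$ with probability $\lambda_k$ and setting $\tilde{\mathbf b}=\mathbf b_k$ gives $\tilde{\mathbf b}\sim(\boldsymbol\mu,\Sigma)^+$. Therefore

$$
K\bullet Y^\top+\mathbf l^\top\mathbf p=\sum_k\lambda_k\,\mathbf c(\mathbf b_k)^\top\mathbf x_k\le E[Z_P(\tilde{\mathbf b})]\le Z_P.
$$

The three steps give $Z_P=t^*=Z_C$. If this value is finite, Step 2 produces an optimal solution of $(C)$, and Step 3 turns it into an optimal distribution with finite support. Q.E.D.

## Appendix B: Verification of Condition (B) for the Scheduling Model

With the data of Section 3, let $\mathbf x=(\mathbf y,\mathbf z,\sigma)\ge\mathbf 0$ satisfy $A\mathbf x\ge\mathbf 0$ and $H\mathbf x=\mathbf 0$. From $\mathbf 1^\top A\mathbf x+\sigma=0$ we get $\sigma=0$ and $A\mathbf x=\mathbf 0$. The latter says that $z_i+y_{i-1}=y_i$ for $i=1,\dots,m$.

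From $z_{m+1}+y_m=0$ we get $z_{m+1}=y_m=0$. Taking $i=m,\dots,1$ in turn gives $z_i=y_{i-1}=0$. Finally $z_0=y_0=0$, so $\mathbf x=\mathbf 0$. Q.E.D.
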